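# Convergence of a Galerkin SQP-type Method for Parameter Identification from Distant Initial Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Burger and Mühlhuber for the Galerkin Levenberg–Marquardt SQP method requires a small initial error and a tangential cone constant below one. We prove convergence from arbitrarily distant initial parameters. The result concerns elliptic equations that are affine in the parameter and satisfy boundedness, regularity and compactness conditions typical of interior observations. The first penalty parameter must be small, and the initial state must either approximate the observed state or, under further hypotheses, yield a solvable linearized problem. The linearized state equation may be singular, and the stopping rule does not use the approximation errors of the unknown solution.

As an application, consider a bounded potential in $-\Delta u+qu=f$ on a convex domain of dimension at most three, with $f$ bounded and nonzero almost everywhere. One fixed initial state, independent of the data, gives convergence from every $q_0\in L^2$, with a penalty threshold that is uniform on bounded sets. Examples show that neither the small penalty nor a condition on the initial state can be omitted from the general theory.

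**Keywords:** Parameter Identification, Sequential Quadratic Programming, Iterative Regularization, Galerkin Methods, Global Convergence.

**AMS Subject Classification:** 65N21, 65J20, 65N30, 90C55

## 1 Introduction

Iterative regularization methods for coefficient identification are usually analyzed near the unknown coefficient. For methods that eliminate the state this is unavoidable in general, because they stall at every stationary point of the output least-squares functional. An SQP method carries the state as an independent variable. We show that this freedom removes the need for a good initial parameter.

Let $X$, $Q$, $Z$ be real Hilbert spaces and $E\in\mathcal L(X,Z)$. We consider the state equation

$$e(u,q):=A(u)+N(u)q=f,\tag{1.1}$$

where $A:X\to X^*$ and $N:X\to\mathcal L(Q,X^*)$ are continuously Fréchet differentiable. The data satisfy

$$z=E\hat u,\qquad \|z-z^\delta\|\le\delta .\tag{1.2}$$

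The closed affine set $S=\{p\in Q: e(\hat u,p)=f\}$ is assumed to be nonempty, and $\hat q$ denotes one of its elements. Burger and Mühlhuber [5, 6] introduced the following iteration.

**Method 1 (Galerkin LMSQP Method).** Let $X_h\subset X$, $Q_h\subset Q$, $Z_\eta\subset Z$ be closed subspaces with orthogonal projectors $P_h$, $\tilde P_h$, $\Pi_\eta$. Given $(u_k,q_k)\in X_h\times Q_h$, the next iterate minimizes

$$\tfrac12\|\Pi_\eta(Eu-z^\delta)\|^2+\tfrac{\beta_k}2\|q-q_k\|^2\tag{1.3}$$

over all $(u,q)\in X_h\times Q_h$ with

$$\langle e(u_k,q_k)+e'(u_k,q_k)(u-u_k,q-q_k)-f,\varphi\rangle=0\qquad\forall\varphi\in X_h.\tag{1.4}$$

Throughout, $\theta\in(0,1]$ and $\bar\beta>0$ are fixed, and

$$0<\theta\beta_{k-1}\le\beta_k\le\beta_0\le\bar\beta\qquad(k\ge1).\tag{1.5}$$

The *exact iteration* is Method 1 with $\delta=0$ and the full spaces.

The main theorem of [6] (Theorem 3.3; we use the numbering of the preprint) treats equations of the form (1.1). It assumes that $e_u$ is self-adjoint and coercive, that a tangential cone condition holds with a constant below one, and that two further boundedness conditions hold. Up to noise and discretization terms, it also requires

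$$\|q_0-\hat q\|^2+\beta_0^{-1}\|Eu_0-z\|^2\le\rho^2\tag{1.6}$$

with $\rho$ and $\|u_0-\hat u\|$ sufficiently small. Its stopping rule contains the approximation errors of $\hat u$ and $\hat q$.

We work under Assumption 1 below. It keeps the two boundedness conditions, with constants of any size, and adds continuity, compactness and nondegeneracy requirements. It does not require $e_u$ to be symmetric or invertible. Our results are as follows.

- Under a further condition of compactness type (Assumption 2), $\rho$ in (1.6) may be **arbitrarily large**, provided that $\beta_0$ and $\|u_0-\hat u\|$ are small (Theorem 3.4(a)). Without Assumption 2 there is a version whose threshold depends on $q_0$, and a local version for arbitrary $\beta_0$ (Theorem 3.4(b), (c)).
- Suppose that Assumption 2 holds, $E$ is injective and all parameters are admissible. Then **neither $u_0$ nor $q_0$ has to be close to the solution**. It suffices that the linearized problem at $(u_0,q_0)$ is regular and solvable, and that the penalties are small and nonincreasing (Theorem 4.1). For potential identification this gives a start that does not depend on the data (Theorem 5.1).

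The later convergence results for Newton-type methods known to us are local or assume a cone condition with a small constant. This holds for the all-at-once Gauss–Newton methods in [14, 16], which extend the reduced theory of [9, 10], and for the results based on range invariance [15] or Hölder stability [12]. That all-at-once formulations can dispense with a parameter-to-state map is emphasized in [14]. Global results have been obtained by other algorithms, such as a global search for discretized problems with exact data [11] and McCormick relaxations [17]. Van Leeuwen and Yang [18] prove convexity of a relaxed functional in a limiting case with complete data.

It has long been known that (1.1) becomes linear once the measured state is inserted. This underlies the equation error method [1], natural linearization [7], and the initialization of states by measurements in multiple shooting and related methods [2, 3]. For $u_0\approx\hat u$, the first step of Method 1 is of this kind. In an ill-posed problem, however, one such step does not bring a ball of initial parameters uniformly close to $S$. Our main tool is an estimate of the Lagrange multiplier, which controls the iteration at large distances from $S$.

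Section 2 contains the assumptions and the analysis of the discrete Karush–Kuhn–Tucker (KKT) system. Convergence is proved in Section 3, and Section 4 deals with the initial values. Applications follow in Section 5 and counterexamples in Section 6.

## 2 Galerkin Discretization

We write

$$K(u,q)=e_u(u,q),\qquad L=N(\hat u),\qquad B(s)=K(\hat u,s)-K(\hat u,0).$$

Let $V$ be a Hilbert space continuously embedded in $X$. In the applications $X=H_0^1$, $Z=L^2$ and $V=H^2\cap H_0^1$. For $g\in X^*$ put $\|g\|_{V^*}=\sup_{\|\lambda\|_V\le1}\langle g,\lambda\rangle$. For $T\in\mathcal L(X,X^*)$, let $[\![T]\!]$ be the least $C$ such that

$$\|Tw\|_{X^*}\le C\|w\|_X\quad\text{and}\quad\|Tw\|_{V^*}\le C\|Ew\|_Z\qquad\forall w\in X.$$

**Assumption 1.** There are a closed ball $U\subset X$ centered at $\hat u$ and an open set $Q_{ad}\subset Q$ with the following properties.

(a) There are a constant $c$ and a nondecreasing function $\nu$ with $\nu(0+)=0$ such that, for $u\in U$ and $q\in Q$,

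$$[\![K(\hat u,q)]\!]\le c(1+\|q\|),\qquad[\![K(u,q)-K(\hat u,q)]\!]\le\nu(\|u-\hat u\|)(1+\|q\|).\tag{2.1}$$

(b) For every $R>0$ there is $C_R$ such that, for $u\in U$ and $q\in Q_{ad}$ with $\|q\|\le R$,

$$\langle K(u,q)v,v\rangle+C_R\|Ev\|^2\ge C_R^{-1}\|v\|^2\qquad\forall v\in X,\tag{2.2}$$

and every solution $\lambda\in X$ of $K(u,q)^*\lambda=E^*y$ with $y\in Z$ satisfies

$$\lambda\in V,\qquad\|\lambda\|_V\le C_R(\|y\|+\|L^*\lambda\|_Q).\tag{2.3}$$

(c) The operators $E$, $L$ and the embedding $V\to X$ are compact, and $\|Ls\|_{V^*}=0$ implies $Ls=0$.

**Remark 1.** In the coercive setting of [6], put $\hat K=K(\hat u,\hat q)$ and $V=\hat K^{-*}E^*Z$, so that $\|g\|_{V^*}=\|E\hat K^{-1}g\|$. Conditions (3.20) and (3.21) of [6] then give the first bound in (2.1). They also give $\|EK(u,q)^{-1}\hat Kw\|\le c\|Ew\|$, and hence (b), on the balls considered there. The additional hypotheses are (c) and the second bound in (2.1), which is void for equations linear in $u$. In this setting the implication in (c) holds if $E$ or the linearized parameter-to-output map is injective.

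Since $K$ is affine in $q$, (2.1) and integration along the segment from $\hat u$ to $u\in U$ yield

$$\begin{gathered}[\![B(s)]\!]\le c\|s\|,\qquad\|(N(u)-L)s\|_{X^*}\le c\|s\|\|u-\hat u\|,\\ \|(N(u)-L)s\|_{V^*}\le c\|s\|\|E(u-\hat u)\|.\end{gathered}\tag{2.4}$$

Passing to weakly convergent subsequences, we obtain from (c) that

$$(s_n)\text{ bounded and }\|Ls_n\|_{V^*}\to0\quad\Longrightarrow\quad\|Ls_n\|_{X^*}\to0.\tag{2.5}$$

The fineness of the discretization is measured by

$$\omega=\|I-P_h\|_{V\to X}+\|E(I-P_h)\|+\|(I-\Pi_\eta)E\|+\|L(I-\tilde P_h)\|_{Q\to X^*}.\tag{2.6}$$

By compactness, $\omega\to0$ if the three projectors tend strongly to the identity. We fix any $\tau>1$ and a tolerance $\sigma>0$, and set

$$r_k=\|\Pi_\eta(Eu_k-z^\delta)\|,\qquad\delta_*=\tau\delta+\sigma,\qquad\kappa=\theta(\tau-1).$$

The stopping index $k_*$ is the first $k\ge1$ with

$$r_k^2+\kappa r_{k-1}^2\le\delta_*^2.\tag{2.7}$$

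We shall need only $\sigma\to0$ and $\omega/\sigma\to0$, so it suffices to know an upper bound for the order of $\omega$. Two residuals are used because one small residual says nothing about the parameter. For instance, the usual discrepancy principle accepts $(\hat u,q_0)$ for every $q_0$. For the exact iteration we put $\sigma=0$ and $k_*=\infty$.

From now on, $c$ denotes constants that may depend on the problem, on $\tau,\theta,\bar\beta$ and on the stated norm bounds. They do not depend on $k$, the penalties, the noise or the discretization.

### 2.1 The Discrete KKT System

The discrete multiplier need not lie in $V$, but it is close to an element of $V$. The proof adapts the duality argument of Schatz [20].

**Lemma 2.1.** *Let Assumption 1 hold. For each $R$ there is $\varepsilon_R\in(0,1]$, smaller than the radius of $U$, with the following property. Let*

$$q\in Q_{ad},\qquad\|q\|\le R,\qquad\|u-\hat u\|+\omega\le\varepsilon_R,\tag{2.8}$$

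*and let $\lambda\in X_h$, $y\in Z$, $b\in Q$ satisfy*

$$\langle K(u,q)v+N(u)s,\lambda\rangle=\langle y,Ev\rangle+\langle b,s\rangle\qquad\forall(v,s)\in X_h\times Q_h.\tag{2.9}$$

*Put $m=\|y\|+\|b\|$. Then there is $\lambda'\in V$ with*

$$\|\lambda'\|_V\le cm,\qquad\|\lambda-\lambda'\|_X\le c\omega m,\qquad\|L^*\lambda'\|\le\|b\|+c(\|u-\hat u\|+\omega)m.\tag{2.10}$$

*Proof.* Write $K=K(u,q)$. The operator $K_+=K+C_RE^*E$ is coercive. Let $\lambda'\in X$ solve $K_+^*\lambda'=E^*(y+C_RE\lambda)$. By (2.9), $\lambda$ is the Galerkin approximation of $\lambda'$. Moreover,

$$K^*\lambda'=E^*\big(y+C_RE(\lambda-\lambda')\big).$$

Thus $\lambda'\in V$ by (2.3), and Céa's lemma gives $\|\lambda-\lambda'\|_X\le c\omega\|\lambda'\|_V$. In particular, $\|\lambda\|_X\le c\|\lambda'\|_V$. Since $\tilde P_hN(u)^*\lambda=\tilde P_hb$, we have

$$L^*\lambda'=\tilde P_hb+\tilde P_h(L-N(u))^*\lambda+(I-\tilde P_h)L^*\lambda+L^*(\lambda'-\lambda).$$

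Therefore $\|L^*\lambda'\|\le\|b\|+c(\|u-\hat u\|+\omega)\|\lambda'\|_V$. Now (2.3) yields $\|\lambda'\|_V\le cm+c\varepsilon_R\|\lambda'\|_V$. For small $\varepsilon_R$ the last term can be absorbed, and (2.10) follows. □

**Proposition 2.2.** *Let Assumption 1 hold. After decreasing $\varepsilon_R$, the problem (1.3), (1.4), linearized at any pair $(u,q)$ satisfying (2.8), has a unique minimizer and a unique multiplier.*

*Fix such a pair with $\|u-\hat u\|<\varepsilon_R$, and fix the penalty. Suppose that $\delta\to0$, the projectors tend strongly to the identity, and the linearization points tend to $(u,q)$. Then the discrete step is eventually well defined and converges to the exact step from $(u,q)$.*

*Proof.* Brezzi's theorem [4] states that ellipticity on the constraint kernel and the inf-sup condition make the KKT operator invertible, with a bound depending only on the constants involved. We check both conditions.

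Let $(v,s)\in X_h\times Q_h$ be such that $Kv+N(u)s$ vanishes on $X_h$. Then (2.2) and $\|Ev\|\le\|\Pi_\eta Ev\|+\omega\|v\|$ give $\|v\|\le c(\|s\|+\|\Pi_\eta Ev\|)$ for small $\omega$. This is kernel ellipticity.

Given $\lambda\in X_h$, write $\langle Kv+N(u)s,\lambda\rangle=\langle\ell,v\rangle+\langle b,s\rangle$ with $\ell\in X_h^*$ and $b\in Q_h$. Let $\lambda_0\in X_h$ solve $K_+^*\lambda_0=\ell$ on $X_h$, so that $\|\lambda_0\|\le c\|\ell\|$. Then $\lambda-\lambda_0$ satisfies (2.9) with the data $C_RE\lambda_0$ and $b-N(u)^*\lambda_0$. Lemma 2.1 gives $\|\lambda\|\le c(\|\ell\|+\|b\|)$, which is the inf-sup condition.

The discrete KKT operators at $(u,q)$ thus have uniformly bounded inverses, and so do their small perturbations. In the limit under consideration, the underlying operators and right-hand sides converge in norm, because $e$ is $C^1$ and $\|\Pi_\eta E-E\|\le\omega$. Stability and strong convergence of the projectors imply the last assertion. □

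## 3 Convergence Analysis

Assumption 1 is in force throughout this section. We abbreviate

$$w_k=u_k-\hat u,\quad d_k=q_{k+1}-q_k,\quad m_k^2=r_{k+1}^2+\beta_k\|d_k\|^2,\quad\xi_k=r_k+\delta+\omega .$$

Note that $\|Ew_k\|\le r_k+\delta+\omega\|w_k\|$. The place of the cone constant is taken by

$$\Phi(\rho,t)=\sup\big\{|\langle B(s)w,\lambda\rangle|:\ \|s\|\le\rho,\ \|Ls\|_{V^*}\le t,\ \|Ew\|\le1,\ \|\lambda\|_V\le1,\ \|L^*\lambda\|\le t\big\}.$$

By (2.4), $\Phi(\rho,t)\le c\rho$. The two constraints involving $t$ can make $\Phi$ small even when $\rho$ is large.

**Lemma 3.1.** *Let $(u_k,q_k)\in X_h\times Q_h$ satisfy (2.8), and let $p\in S$. With constants depending on $R$ and on a bound for $\|p\|$,*

$$\beta_k\big(\|q_{k+1}-p\|^2-\|q_k-p\|^2\big)+m_k^2\le\delta^2+2(\Gamma_k\xi_k+c\omega)m_k,\tag{3.1}$$

*where*

$$\begin{aligned}\Gamma_k&=c\big(\Phi(\|q_k-p\|,t_k)+\nu(\|w_k\|)+\|(I-\tilde P_h)p\|\big),\\ t_k&=\|L(q_k-p)\|_{V^*}+\sqrt{\beta_k}+\|w_k\|+\omega .\end{aligned}$$

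*With constants depending also on bounds for $\|q_{k+1}\|$ and $\xi_{k+1}$,*

$$\|w_{k+1}\|\le c\big(\|d_k\|+\nu(\|w_k\|)\big)\|w_k\|+c\big(\|L(q_{k+1}-p)\|_{X^*}+\xi_{k+1}+\|(I-P_h)\hat u\|\big),\tag{3.2}$$

$$\|L(q_{k+1}-p)\|_{V^*}\le c(\xi_k+\xi_{k+1}).\tag{3.3}$$

*Proof.* Let $K_k=K(u_k,q_k)$. Since $e$ is affine in $q$ and $f=e(\hat u,p)$, the constraint (1.4) can be written, for any $a\in Q$, as

$$K_kw_{k+1}+N(u_k)(q_{k+1}-a)+L(a-p)=g_k(a)\quad\text{on }X_h.\tag{3.4}$$

Here

$$g_k(a)=e(\hat u,a)-e(u_k,a)+K_kw_k=\int_0^1\big(K_k-K(\hat u+tw_k,a)\big)w_k\,dt .$$

By (2.1), $g_k(a)=B(q_k-a)w_k+Tw_k$ with $[\![T]\!]\le(2+\|q_k\|+\|a\|)\nu(\|w_k\|)$.

The multiplier $\lambda_k$ satisfies (2.9) with $y=\Pi_\eta(Eu_{k+1}-z^\delta)$ and $b=\beta_kd_k$, and $\|y\|+\|b\|\le cm_k$. We test with $v=u_{k+1}-P_h\hat u$ and $s=q_{k+1}-\tilde P_hp$, and use (3.4) with $a=\tilde P_hp$. Since $d_k\in Q_h$, this gives

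$$\begin{aligned}\beta_k\langle d_k,q_{k+1}-p\rangle+\langle y,Ew_{k+1}\rangle={}&\langle g_k(\tilde P_hp)+L(I-\tilde P_h)p+K_k(I-P_h)\hat u,\lambda_k\rangle\\&-\langle y,E(I-P_h)\hat u\rangle .\end{aligned}$$

The last term and the term containing $L(I-\tilde P_h)p$ are bounded by $c\omega m_k$. In the other two terms we replace $\lambda_k$ by the element $\lambda'$ of Lemma 2.1, at a cost of $c\omega m_k$. Then

$$|\langle K_k(I-P_h)\hat u,\lambda'\rangle|\le c\|E(I-P_h)\hat u\|m_k\le c\omega m_k .$$

If $m_k=0$, then $\lambda'=0$. Otherwise, (2.10) and $\|b\|\le\sqrt{\beta_k}\,m_k$ show that, for a suitable $c$, the element $\lambda'/(cm_k)$ is admissible in the supremum defining $\Phi(\cdot,t_k)$. Splitting $q_k-\tilde P_hp=(q_k-p)+(I-\tilde P_h)p$ and using $\|Ew_k\|\le\xi_k$, we obtain

$$|\langle g_k(\tilde P_hp),\lambda'\rangle|\le\Gamma_k\xi_km_k .$$

Estimate (3.1) now follows from

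$$2\langle d_k,q_{k+1}-p\rangle=\|q_{k+1}-p\|^2-\|q_k-p\|^2+\|d_k\|^2$$

and $2\langle y,Ew_{k+1}\rangle\ge2r_{k+1}^2-2\delta r_{k+1}\ge r_{k+1}^2-\delta^2$.

Next take $a=q_{k+1}$ in (3.4). The functional

$$G=K_kw_{k+1}+L(q_{k+1}-p)-g_k(q_{k+1})$$

vanishes on $X_h$. We test it with $v=u_{k+1}-P_h\hat u$ and use (2.2) together with $\|Ev\|\le c\xi_{k+1}+\omega\|v\|$. Absorbing $\omega\|v\|$ as in Proposition 2.2 gives (3.2).

In particular, $w_{k+1}$ and $G$ are bounded. Hence $\|Ew_{k+1}\|\le c\xi_{k+1}$ and $\|G\|_{V^*}\le\omega\|G\|_{X^*}\le c\omega$. Since $\|K_kw_{k+1}\|_{V^*}\le c\xi_{k+1}$ and $\|g_k(q_{k+1})\|_{V^*}\le c\xi_k$, we obtain (3.3). □

Let $\gamma\in(0,1)$. If $\Gamma_k\le\gamma$, $\omega\le\sigma$ and $c\omega\le\gamma\sigma$, then $\Gamma_k\xi_k+c\omega\le\gamma(r_k+2\delta_*)$. In that case (3.1) implies

$$\beta_k\big(\|q_{k+1}-p\|^2-\|q_k-p\|^2\big)+(1-\gamma)m_k^2\le(\tau^{-2}+8\gamma)\delta_*^2+2\gamma r_k^2.\tag{3.5}$$

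The stopping rule allows us to sum these inequalities. For $j\ge1$ let

$$D_j(p)=\|q_j-p\|^2+(r_j^2+\delta_*^2)/\beta_{j-1}.$$

**Lemma 3.2.** *There are $\gamma\in(0,1)$ and $\Lambda\ge1$, depending only on $\tau$ and $\theta$, with the following property. If $1\le j\le n\le k_*$ and (3.5) holds for $j\le k<n$, then*

$$\|q_n-p\|^2+\sum_{k=j}^{n-1}\frac{m_k^2}{\beta_k}\le\Lambda D_j(p).\tag{3.6}$$

*Proof.* Put $a=\tau^{-2}+8\gamma$, $b=(a\kappa+2\gamma)/\theta$ and $\alpha=1-\gamma-a-b$. At $\gamma=0$ we have $\alpha=1-1/\tau$. We can therefore fix $\gamma>0$ with $\alpha>0$, and then $b<1$.

Let $W_k=\|q_k-p\|^2+br_k^2/\beta_{k-1}$. If $k+1<k_*$, then $\delta_*^2\le m_k^2+\kappa r_k^2$, so (3.5) and (1.5) give

$$W_{k+1}+\alpha m_k^2/\beta_k\le W_k .$$

As $W_j\le D_j(p)$, this proves (3.6) for $n<k_*$.

It remains to treat the last step when $n=k_*>j$. We already know that $r_i^2/\beta_{i-1}\le D_j(p)/\alpha$ for $j\le i<n$. If $n-1=j$, then $\delta_*^2/\beta_{n-1}\le D_j(p)/\theta$. Otherwise $\delta_*^2<r_{n-1}^2+\kappa r_{n-2}^2$, and so

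$$\delta_*^2/\beta_{n-1}\le(\theta^{-1}+\kappa\theta^{-2})D_j(p)/\alpha .$$

One more application of (3.5), with $k=n-1$, finishes the proof. □

We keep these values of $\gamma$ and $\Lambda$. The next condition makes $\Gamma_k\le\gamma$ attainable far from $S$.

**Assumption 2.** For every $\rho>0$ we have $\Phi(\rho,t)\to0$ as $t\to0$, and

$$\{\hat q+s:\|s\|\le\rho,\ \|Ls\|_{V^*}\le t\}\subset Q_{ad}$$

for sufficiently small $t>0$.

This assumption does not depend on the choice of $\hat q\in S$, and it implies $S\subset Q_{ad}$.

**Lemma 3.3.** *Let $p\in S\cap Q_{ad}$ and $\zeta>0$. Suppose that the first iterate is defined and that*

$$D_1(p)\le M^2,\quad\omega\le\varepsilon\sigma,\quad\|w_1\|+\|L(q_1-p)\|_{V^*}+\|(I-P_h)\hat u\|+\|(I-\tilde P_h)p\|\le\varepsilon .\tag{3.7}$$

*Suppose further that either*

*(i) $M\le\varepsilon$, or*

*(ii) Assumption 2 holds and $\beta_0\le\varepsilon$.*

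*Let $\varepsilon$ be sufficiently small, depending on $p$, $\zeta$ and, in case (ii), on $M$. Put $\varrho=\sqrt\Lambda M$. Then the iterates are defined up to $k_*$, and for $1\le k\le k_*$ they satisfy*

$$q_k\in Q_{ad},\qquad\|q_k-p\|\le\varrho,\qquad\|w_k\|\le\zeta ,$$

*as well as (2.8), with a fixed $R$ and $\|w_k\|<\varepsilon_R$. For $1\le k<k_*$, inequality (3.5) holds with $p$ replaced by any $p'\in S$ such that $\|p'-p\|\le\varrho$ and $\|(I-\tilde P_h)p'\|\le\varepsilon$. Finally, for $1\le j<n\le k_*$,*

$$\|w_n\|\le c\Big(\|w_j\|+\|(I-P_h)\hat u\|+\max_{j<k\le n}\big(\|L(q_k-p)\|_{X^*}+\xi_k\big)\Big).\tag{3.8}$$

*Proof.* We first fix the constants.

In case (i), take $R=\|p\|+1$ and $t=1$. For small $\varepsilon$ we have $\varrho\le1$, the ball of radius $\varrho$ around $p$ lies in $Q_{ad}$, and $c\,\Phi(2\varrho,\cdot)\le\gamma/2$.

In case (ii), take $R=\|p\|+\varrho$. Choose $t$ so small that $c\,\Phi(2\varrho,t)\le\gamma/2$ and the inclusion in Assumption 2 holds with center $p$ and radius $\varrho$.

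In both cases, decrease $\zeta$ so that $\zeta\le\min\{t/4,\varepsilon_R/2\}$ and $c\nu(\zeta)\le\gamma/4$ for the constants of Lemma 3.1. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in the iteration index. In both cases $M\sqrt{\beta_0}=o(1)$, and hence $\delta+\omega\le\delta_*\le M\sqrt{\beta_0}=o(1)$.

We prove by induction on $n$ that

$$\|q_k-p\|\le\varrho,\qquad\|w_k\|\le\zeta,\qquad\|L(q_k-p)\|_{V^*}\le t/4\qquad(1\le k\le n).$$

For $n=1$ this follows from (3.7). Assume it for some $n<k_*$. Then (2.8) holds for $1\le k\le n$, so the next iterate exists. In case (ii) we have $t_k\le t$ for small $\varepsilon$. Since $Lp'=Lp$, in both cases $\Gamma_k\le\gamma$ for every $p'$ as in the statement. Thus (3.5) holds for $1\le k\le n$, and Lemma 3.2 gives

$$\|q_{n+1}-p\|\le\varrho,\qquad\sum_{k=1}^n\|d_k\|^2\le\varrho^2,\qquad r_k\le\varrho\sqrt{\beta_0}\quad(1\le k\le n+1).$$

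It follows that $\xi_k=o(1)$. By (3.3), $\|L(q_k-p)\|_{V^*}=o(1)$ for $2\le k\le n+1$, and by (2.5) the same holds in $X^*$.

The factor multiplying $\|w_k\|$ in (3.2) is at most

$$c\|d_k\|+\tfrac14\le\tfrac12\big(1+2c^2\|d_k\|^2\big).$$

A product of $l$ consecutive factors is therefore at most $2^{-l}\exp(2c^2\varrho^2)$. Iterating (3.2) proves (3.8) up to the index $n+1$. With $j=1$ we get $\|w_{n+1}\|=o(1)$, which closes the induction. □

An *approximating sequence* for $(u_0,q_0)$ is a sequence of data, subspaces, tolerances $\sigma>0$ and discrete initial values such that

- $\delta\to0$, $\sigma\to0$ and $\omega/\sigma\to0$,
- the three projectors tend strongly to the identity, and
- the initial values tend to $(u_0,q_0)$.

No relation between $\delta$, $h$ and $\eta$ is required. For a fixed sequence $(\beta_k)$, we say that Method 1 *converges from* $(u_0,q_0)$ if the following two statements hold.

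**(C1)** The exact iteration is well defined, and $(u_k,q_k)\to(\hat u,\bar q)$ in $X\times Q$ for some $\bar q\in S$.

**(C2)** Along every approximating sequence, the iteration is eventually well defined up to a finite $k_*$, and $q_{k_*}\to\bar q$ in $Q$. If $E$ is injective, then also $u_{k_*}\to\hat u$ in $X$. Moreover,

$$\|Eu_{k_*}-z\|+\|L(q_{k_*}-\bar q)\|_{V^*}=O(\delta_*),\qquad\sum_{k=1}^{k_*-2}\beta_k^{-1}=O(\delta_*^{-2}).\tag{3.9}$$

For $\beta_k=\beta_0\theta^k$ with $\theta<1$, the last estimate gives $k_*=O(|\log\delta_*|)$.

**Theorem 3.4 (Convergence).** *Let Assumption 1 and (1.5) hold, and let the iteration be stopped by (2.7) with any $\tau>1$.*

*(a) Let Assumption 2 hold. For every $\rho>0$ there is $\varepsilon>0$ such that Method 1 converges from every $(u_0,q_0)\in X\times Q_{ad}$ with*

$$\|q_0-\hat q\|^2+\beta_0^{-1}\|Eu_0-z\|^2\le\rho^2,\qquad\|u_0-\hat u\|\le\varepsilon,\qquad\beta_0\le\varepsilon .$$

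*(b) Let $q_0\in Q_{ad}$, and suppose that the point $q^\dagger$ of $S$ nearest to $q_0$ lies in $Q_{ad}$. There is $\varepsilon>0$, depending on $q_0$, such that Method 1 converges from $(u_0,q_0)$ whenever*

$$\beta_0^{-1}\|Eu_0-z\|^2\le\varepsilon,\qquad\|u_0-\hat u\|\le\varepsilon,\qquad\beta_0\le\varepsilon .$$

*(c) Let $\hat q\in Q_{ad}$. There is $\varepsilon>0$ such that, for every $\beta_0\le\bar\beta$, Method 1 converges from $(u_0,q_0)$ whenever (1.6) holds with $\rho^2\le\varepsilon$ and $\|u_0-\hat u\|\le\varepsilon$.*

*Proof.* Let $p=q^\dagger$ in case (b), and $p=\hat q$ otherwise.

*Step 1: the first iterate.* We consider the exact iteration and the late members of an approximating sequence together. All of them satisfy the stated inequalities with $2\varepsilon$ and $2\rho$ in place of $\varepsilon$ and $\rho$. Their initial parameters lie in $Q_{ad}$, within $\varepsilon$ of the prescribed one, and

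$$\delta_*^2\le\varepsilon\beta_0,\qquad\omega\le\varepsilon\sigma,\qquad\|(I-P_h)\hat u\|+\|(I-\tilde P_h)p\|\le\varepsilon .$$

This step uses only these properties, and $o(1)$ refers to $\varepsilon\to0$.

For small $\varepsilon$, the first step is defined by Proposition 2.2. We have $\Gamma_0\le c$ and $\xi_0\le\|Ew_0\|+2\delta_*$. Thus (3.1) and Young's inequality give

$$D_1(p)+m_0^2/\beta_0\le c\big(\|q_0-p\|^2+(\|Ew_0\|^2+\delta_*^2)/\beta_0\big).\tag{3.10}$$

In all three cases the right-hand side is bounded, and its product with $\beta_0$ is $o(1)$. Hence $\xi_0+\xi_1=o(1)$. Now (3.3), (2.5) and (3.2) give

$$\|L(q_1-p)\|_{X^*}+\|w_1\|=o(1).$$

In case (a), Lemma 3.3(ii) therefore applies, with $M$ determined by $\rho$. In case (c), $D_1(p)=o(1)$ by (3.10), and Lemma 3.3(i) applies.

In case (b), $\xi_0^2/\beta_0=o(1)$, so (3.1) and (3.10) yield

$$\|q_1-q^\dagger\|^2+\|q_1-q_0\|^2+r_1^2/\beta_0\le\|q_0-q^\dagger\|^2+o(1).$$

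Along any sequence of such runs with $\varepsilon\to0$, all weak cluster points of $q_1$ lie in $S$. Thus $\liminf\|q_1-q_0\|\ge\|q_0-q^\dagger\|$. It follows that $D_1(q^\dagger)=o(1)$, and Lemma 3.3(i) applies again.

We now fix $\varepsilon$ so that Lemma 3.3 holds, with one value of $M$, for all the runs considered.

*Step 2: the exact iteration.* By (3.6) and (1.5),

$$\sum_{k\ge1}(m_k^2+r_k^2)/\beta_k<\infty .\tag{3.11}$$

Hence $r_k\to0$ and $d_k\to0$. By (3.3) and (2.5), $L(q_k-p)\to0$ in $X^*$. The factor multiplying $\|w_k\|$ in (3.2) is eventually at most $1/2$, so $w_k\to0$.

For any $p'\in S$, (3.1) gives

$$\|q_{k+1}-p'\|^2\le\|q_k-p'\|^2+c(p')\,r_km_k/\beta_k .$$

The last terms are summable, so $\|q_k-p'\|$ converges. All weak cluster points of $(q_k)$ lie in $S$. By Opial's argument [19], these two facts imply $q_k\rightharpoonup\bar q\in S$, and $\|\bar q-p\|\le\varrho$.

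For strong convergence we use a variant of the argument in [10]. Put $\bar r_n=r_n+r_{n-1}$ and $T_n=\sum_{k<n}\beta_k^{-1}$. We have $\beta_k\langle d_k,s\rangle=\langle N(u_k)s,\lambda_k\rangle$, and $\|\lambda_k\|_V\le cm_k$ because $\omega=0$. Taking $s=q_n-\bar q$ and using (2.4) and (3.3), we find

$$|\langle d_k,q_n-\bar q\rangle|\le c\beta_k^{-1}m_k(\bar r_n+r_k).$$

Summation over $l\le k<n$ and the Cauchy–Schwarz inequality give

$$\|q_n-\bar q\|^2\le\langle q_l-\bar q,q_n-\bar q\rangle+c\,\bar r_nT_n^{1/2}+c\sum_{k\ge l}\frac{m_kr_k}{\beta_k}.$$

Since $T_n\to\infty$, the series $\sum(\beta_{n-1}T_n)^{-1}$ diverges by the Abel–Dini theorem. On the other hand, $\sum\bar r_n^2/\beta_{n-1}$ converges by (3.11) and (1.5). Therefore $\liminf\bar r_n^2T_n=0$. Letting $n\to\infty$ along a suitable subsequence, and then $l\to\infty$, we get $\liminf\|q_n-\bar q\|=0$. As $\|q_n-\bar q\|$ converges, (C1) follows.

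*Step 3: noise and discretization.* For $2\le k<k_*$ we have $\delta_*^2<r_k^2+\kappa r_{k-1}^2$. Dividing by $\beta_{k-1}$, summing and using (3.6) gives the second estimate in (3.9). In particular, $k_*<\infty$. By (2.7), $\xi_{k_*}+\xi_{k_*-1}\le c\delta_*$, so (3.3) gives the first estimate.

By Proposition 2.2 and induction, each discrete iterate of fixed index $k\le k_*$ tends to the corresponding exact iterate. It suffices to consider subsequences on which $k_*$ is constant or tends to infinity.

Let $k_*=k$ be constant. By (2.7), the exact iteration has $r_k=r_{k-1}=0$. Then $q_k\in S$ by (3.3) and Assumption 1(c). Inequality (3.1) with $p=q_k$ gives $m_k=0$, and by induction $m_i=0$ for all $i\ge k$. Hence the exact iterate $q_k$ equals $\bar q$. If $E$ is injective, $r_k=0$ also gives $u_k=\hat u$.

Let $k_*\to\infty$. By Lemma 3.3, (3.5) eventually holds with $\bar q$ in place of $p$. For fixed $j$, (3.6) bounds $\|q_k-\bar q\|$ and $\xi_k$ by $cD_j(\bar q)^{1/2}$ for $j<k\le k_*$. Together with (3.8), this gives

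$$\|q_{k_*}-\bar q\|+\|w_{k_*}\|\le c\big(D_j(\bar q)^{1/2}+\|w_j\|+\|(I-P_h)\hat u\|\big).$$

The right-hand side tends to its value for the exact iteration. By Step 2, that value tends to zero as $j\to\infty$. This proves (C2). □

## 4 Choice of the Initial Values

### 4.1 Initial States Far from the Solution

Because Theorem 3.4(a) allows any $\rho$, the first step only has to produce a good state. The parameter it produces may be poor, and $e_u$ may be singular there.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold with $Q_{ad}=Q$, and let $E$ be injective. Fix $u_0\in X$ and $R>0$. Suppose that $N(u_0)$ is compact, and that (2.2) and (2.3), with $N(u_0)$ in place of $L$, hold at $(u_0,q)$ uniformly for $\|q\|\le R$.*

*Then there is $\varepsilon>0$ with the following property. Let $\|q_0\|\le R$, and suppose that the linearized problem*

$$e(u_0,\tilde q)+K(u_0,q_0)(\hat u-u_0)=f\tag{4.1}$$

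*has a solution with $\|\tilde q\|\le R$. Then Method 1 converges from $(u_0,q_0)$ for every nonincreasing sequence (1.5) with $\beta_0\le\varepsilon$.*

*Proof.* If $u_0=\hat u$, Theorem 3.4(a) applies directly. Let $u_0\ne\hat u$. The proofs of Lemma 2.1 and Proposition 2.2 apply at $(u_0,q_0)$, with $u_0$ and $N(u_0)$ in place of $\hat u$ and $L$. The corresponding quantity (2.6) tends to zero by compactness. Thus the exact first iterate $(u_1,q_1)$ exists, and the discrete first iterates tend to it. Since $r_0\to\|Eu_0-z\|>0$, the rule (2.7) eventually does not stop at $k=1$.

The pair $(\hat u,\tilde q)$ is feasible for the exact first step. Hence

$$\|Ew_1\|^2+\beta_0\|q_1-q_0\|^2\le4R^2\beta_0,\qquad K(u_0,q_0)w_1=N(u_0)(\tilde q-q_1).$$

In particular,

$$\|q_1-\hat q\|^2+\beta_1^{-1}\|Ew_1\|^2\le(3R+\|\hat q\|)^2+4R^2/\theta=:\rho^2 .$$

Consider any sequence of such initial parameters with $\beta_0\to0$. By (2.2), $w_1$ is bounded. Since $Ew_1\to0$ and $E$ is injective, $w_1\rightharpoonup0$. The elements $N(u_0)(\tilde q-q_1)$ lie in a compact set, so $\langle K(u_0,q_0)w_1,w_1\rangle\to0$. Then (2.2) gives $w_1\to0$.

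Thus $\|w_1\|\to0$ as $\beta_0\to0$, uniformly in $q_0$. Theorem 3.4(a) now applies to the iteration started at $(u_1,q_1)$ with the penalties $(\beta_{k+1})$. □

### 4.2 Initial States Computed from the Data

If (4.1) cannot be verified, one can take

$$u_0=\operatorname*{argmin}_{u\in X_h}\ \|\Pi_\eta(Eu-z^\delta)\|^2+\beta_0\|u\|_X^2.\tag{4.2}$$

This choice also leads to a version without an unknown threshold.

**Corollary 4.2.** *Let Assumption 1 hold, let $E$ be injective, and let $q_0,q^\dagger\in Q_{ad}$ be as in Theorem 3.4(b). Start Method 1 from (4.2) and $\tilde P_hq_0$.*

*(a) For every sufficiently small fixed $\beta_0$, (C1) and (C2) hold.*

*(b) Let the data, subspaces and tolerances behave as in an approximating sequence, but let $\beta_0\to0$ with $\delta_*^2/\beta_0\to0$ (for example, $\beta_0=\delta_*$). Then $(u_{k_*},q_{k_*})\to(\hat u,q^\dagger)$.*

*Proof.* Comparison with $P_h\hat u$ in the quadratic problem (4.2) gives

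$$r_0^2/\beta_0+\|u_0\|^2+\|u_0-P_h\hat u\|^2\le\|\hat u\|^2+c\delta_*^2/\beta_0 .$$

In the limit of (b), and also for the exact iteration as $\beta_0\to0$, the state $u_0$ is bounded and $Eu_0\to z$. Hence $u_0\rightharpoonup\hat u$ and $\liminf\|u_0\|\ge\|\hat u\|$. It follows that $w_0\to0$ and $\|Ew_0\|^2/\beta_0\to0$.

For fixed $\beta_0$, the discrete minimizers (4.2) tend to the exact one, so Theorem 3.4(b) gives (a). In the situation of (b), Step 1 of its proof shows that Lemma 3.3(i) eventually applies with $p=q^\dagger$ and arbitrarily small $M$ and $\zeta$. The stopping index is finite as in Step 3, and (b) follows. □

## 5 Application to Coefficient Reconstruction

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded convex domain. We take

$$X=H_0^1(\Omega),\qquad Z=L^2(\Omega),\qquad V=H^2(\Omega)\cap H_0^1(\Omega),$$

and let $E$ be the embedding. Then $\Delta:V\to L^2$ is an isomorphism [8], and $V$ is dense in $X$. The embeddings $H^2\subset W^{1,4}\subset C(\bar\Omega)$ and $H^1\subset L^4$ are compact. Throughout this section, $f\in L^2$ and $f\ne0$ almost everywhere.

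### 5.1 Potentials

For a given $\mu\in\mathbb R$, consider

$$-\Delta u+\mu u^3+qu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .\tag{5.1}$$

The case $\mu=0$ is the main application in [6]. We impose no sign conditions, and $\hat u$ may be any solution for $\hat q$.

**Theorem 5.1.** *For (5.1) with $Q=H^m(\Omega)$, $m\in\mathbb N_0$, Assumptions 1 and 2 hold with $Q_{ad}=Q$, and $S=\{\hat q\}$.*

*Let, in addition, $Q=L^2(\Omega)$, and let $u_0\in H_0^1$ satisfy $|\hat u|\le C|u_0|$ almost everywhere for some $C$. Then for every $R>0$ there is $\varepsilon>0$ such that Method 1 converges from $(u_0,q_0)$ to $(\hat u,\hat q)$ for all $\|q_0\|_{L^2}\le R$ and all nonincreasing sequences (1.5) with $\beta_0\le\varepsilon$.*

*Proof.* We have $K(u,q)=-\Delta+a$ with $a=q+3\mu u^2\in L^2$. Integration by parts gives $[\![-\Delta]\!]<\infty$. Multiplication by $a$ satisfies $[\![a]\!]\le c\|a\|_{L^2}$, because $H^1\subset L^4$ and $V\subset L^\infty$. This proves (2.1) with $\nu(t)=ct$. Inequality (2.2) follows from $\|v\|_{L^4}^2\le\epsilon\|v\|_X^2+C_\epsilon\|v\|_{L^2}^2$.

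Multiplication by $a$ is compact from $V$ to $L^2$. Thus $-\Delta+a+C_R:V\to L^2$ has Fredholm index zero. It is injective by (2.2), and hence bijective. By uniqueness in $H_0^1$, every $\lambda\in H_0^1$ with $(-\Delta+a)\lambda=y\in L^2$ lies in $V$, and

$$\|\lambda\|_V\le c\big(\|y\|+\|a\|_{L^2}\|\lambda\|_\infty\big).\tag{5.2}$$

The same argument with $a=\hat q+\mu\hat u^2$ gives $\hat u\in V$. Since $\Delta\hat u=0$ almost everywhere on $\{\hat u=0\}$, the assumption on $f$ implies $\hat u\ne0$ almost everywhere. Therefore $Ls=\hat us$ is injective and $S=\{\hat q\}$.

Let $v\in H_0^1$ be nonzero almost everywhere. The operator $N(v)$ is compact, since its adjoint factors through the embedding $H_0^1\subset L^4$. Moreover, $N(v)^*$ defines a bounded injective map $C(\bar\Omega)\to Q$. As $V\subset C(\bar\Omega)$ is compact, Ehrling's lemma gives, for every $\epsilon>0$,

$$\|\lambda\|_\infty\le\epsilon\|\lambda\|_V+C_\epsilon\|N(v)^*\lambda\|_Q\qquad\forall\lambda\in V.\tag{5.3}$$

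With $v=\hat u$, (5.2) and (5.3) prove (2.3), which completes Assumption 1. Since $\langle B(s)w,\lambda\rangle=\int sw\lambda$, (5.3) also gives $\Phi(\rho,t)\le c\rho(\epsilon+C_\epsilon t)$. This proves Assumption 2.

For the second assertion, note that $u_0\ne0$ almost everywhere. Taking $v=u_0$ above verifies the hypotheses of Theorem 4.1 on $u_0$. Equation (4.1) is solved by

$$\tilde q=q_0+\frac{\hat u}{u_0}(\hat q-q_0)+\mu\,\frac{(\hat u-u_0)^2(\hat u+2u_0)}{u_0}.\tag{5.4}$$

The last term is bounded in modulus by $cu_0^2\in L^2$. Hence $\|\tilde q\|_{L^2}\le c(1+R)$, and Theorem 4.1 applies with a larger radius. □

For $\mu=0$, formula (5.4) is the range invariance identity used for local results in [15].

**Remark 2.** Let $\psi\in H_0^1$ solve $-\Delta\psi=1$. If $f,\hat q\in L^\infty$, then $\Delta\hat u\in L^\infty$, and the maximum principle gives $|\hat u|\le C\psi$. So $u_0=\psi$ is admissible for all such problems and all $q_0\in L^2$.

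Suppose in addition that $\mu=0$, $\inf f>0$ and $0\le q_0\in L^\infty$. The solution of (5.1) for $q_0$ then dominates a positive multiple of $\psi$, so the usual feasible start is admissible too.

Example 7.1 of [6] has $\Omega=(0,1)$, $\mu=0$ and $Q=H^1$. There $\hat u/\psi\in H^1$ by Hardy's inequality, so (5.4) lies in $H^1$. Theorem 4.1 thus applies with $u_0=\psi$ and every $q_0\in H^1$.

**Remark 3.** Let $\Omega$ be polyhedral and $Q=L^2$. On shape-regular meshes, take continuous piecewise linear elements for $X_h$ and piecewise constants for $Q_h$ and $Z_\eta$. The standard interpolation and duality estimates, together with $\|\hat u\varphi\|_{H^1}\le c\|\varphi\|_{H^1}$, give $\omega=O(h+\eta)$. One may therefore use $\sigma=(h+\eta)|\log(h+\eta)|$, without any smoothness assumption on $\hat q$.

### 5.2 Conductivities

The assumptions also allow coefficients in the principal part.

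**Proposition 5.2.** *Let $e(u,q)=-\operatorname{div}(q\nabla u)$, $Q=H^2(\Omega)$ and $\min\hat q>c_0>0$. Then Assumptions 1 and 2 hold with $Q_{ad}=\{q:\min q>c_0\}$, and $S=\{\hat q\}$. Hence Theorem 3.4 and Corollary 4.2 apply.*

*Proof.* For $\lambda\in V$ we have $\langle K(u,q)w,\lambda\rangle=-\int w\,(q\Delta\lambda+\nabla q\cdot\nabla\lambda)$. Hence

$$[\![K(u,q)]\!]=[\![B(q)]\!]\le c\|q\|_{W^{1,4}},\tag{5.5}$$

which gives (2.1) with $\nu=0$.

For $q\in Q_{ad}$ the operator $K(u,q)$ is coercive. As a map $V\to L^2$ it is a compact perturbation of the isomorphism $-q\Delta$, so it is bijective. If $K(u,q)\lambda=y$, then $c_0\|\Delta\lambda\|\le\|y\|+cR\|\nabla\lambda\|_{L^4}$ and $\|\lambda\|_X\le c\|y\|$. Together with $\|\nabla\lambda\|_{L^4}\le\epsilon\|\lambda\|_V+C_\epsilon\|\lambda\|_X$, this proves (2.3). The operator $L$ is compact because $\|Ls\|_{X^*}\le c\|s\|_\infty$.

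Injectivity of $L$ follows from a known test function argument (cf. [13]). Test $Ls=0$ with $\hat u\,\chi_\epsilon(s)$, where $\chi_\epsilon(s)=s/\sqrt{s^2+\epsilon}$. The functions $s\chi_\epsilon'(s)$ are uniformly bounded and tend to zero pointwise. Letting $\epsilon\to0$ therefore gives $\int|s||\nabla\hat u|^2=0$. Since $\hat u\in H^2$ and $f\ne0$ almost everywhere, $\nabla\hat u\ne0$ almost everywhere. Thus $s=0$.

Finally, let $(s_n)$ be bounded with $\|Ls_n\|_{V^*}\to0$. By injectivity, $s_n\rightharpoonup0$ in $H^2$. Hence $s_n\to0$ in $W^{1,4}$ and uniformly. With (5.5), this proves Assumption 2. □

## 6 Counterexamples

The following examples use the exact iteration.

**Example 6.1 (A condition on $u_0$ is needed).** Consider $-u''+qu=x$ on $(0,\pi)$, with $X,Z,V$ as in Section 5, $Q=Q_{ad}=\mathbb R$ and $\hat q=0$. All sine coefficients of $f$ and $\hat u$ are nonzero. For each $q$, at most one index $j$ has $|j^2+q|<1$. The corresponding coefficient of $\lambda$ is controlled by the others and by $L^*\lambda=\int\hat u\lambda$, which gives (2.3). The rest of Assumption 1 follows as in Theorem 5.1. Assumption 2 holds because $\|Ls\|_{V^*}$ is a positive multiple of $|s|$.

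The functional $\|u(q)-\hat u\|_{L^2}^2$ tends to infinity at every point $-j^2$. It therefore has a local minimizer $q_*$ in each interval $(-(j+1)^2,-j^2)$, $j\ge1$. The reduced Landweber and Levenberg–Marquardt iterations remain at $q_*$ for all step sizes and penalties. So does Method 1 when started from $(u(q_*),q_*)$. With the same $q_*$, the state (4.2) and a small $\beta_0$, Method 1 converges to $\hat q$ by Corollary 4.2.

**Example 6.2 ($\beta_0$ must be small).** Let $X=V=Z=Q=Q_{ad}=\mathbb R$, $E=I$, $e(u,q)=qu$ and $f=\hat u=\hat q=1$. Assumptions 1 and 2 hold. For constant $\beta_k=\beta$, the iteration reads

$$q_{k+1}=q_k+\frac{u_k(1-q_k)}{\beta q_k^2+u_k^2},\qquad u_{k+1}=\frac{\beta q_k+u_k^2}{\beta q_k^2+u_k^2}.$$

If $q_k<0$ and $u_k^2<\beta|q_k|$, then $-1/|q_k|\le u_{k+1}<0$.

Start from $u_0=\hat u$ and $q_0=-n$, where $n\ge3$ and $\beta>1/n$. Then $q_1<1-n$ and $-1/2\le u_1<0$. Since $\beta(n-1)>2/3$, these two inequalities persist by induction. So $q_k$ does not tend to $\hat q$. The threshold in Theorem 3.4(a) must therefore, in general, tend to zero as $\rho\to\infty$.

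**Example 6.3 (The affine structure is needed).** Let $e(u,q)=u-q^2$ on $\mathbb R^2$, with $E=I$, $f=0$ and $z=1$. If $q_0=0$, then $q_k=0$ for all $k$, whatever $u_0$ and the penalties are.

## 7 Conclusions and Outlook

For equations that are affine in the parameter and satisfy Assumptions 1 and 2, the Galerkin LMSQP method converges from admissible parameters at any distance from the solution. It needs a small first penalty and a suitable initial state. In potential identification this state can be chosen without the data, and resonances of the state equation cause no difficulty.

The thresholds come partly from compactness arguments and depend on the exact solution. Explicit values, or an a posteriori choice of $\beta_0$, would be useful in practice. Condition (2.1) is adapted to interior data, and we have not treated boundary measurements. Conductivities that are merely bounded and domains with reentrant corners, as in Example 7.2 of [6], also remain outside the present results.
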